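# A short proof of the asymptotic Bayes optimality of FDR controlling rules under sparsity

Claude

*Autonomous unpublished manuscript*

**Abstract:** Frommlet and Bogdan proved that the Benjamini–Hochberg procedure and its step-down version are asymptotically Bayes optimal under sparsity (ABOS) for a large class of fixed effect size distributions. We give a short, self-contained proof of their theorem. It bounds the risk of both procedures in terms of one explicit threshold and treats all sparsity levels at once. Neither the critical values of the Bayes oracle nor the thresholds controlling the Bayesian False Discovery Rate have to be computed. The proof also shows that the two growth conditions which the original theorem imposes in the denser case can be dropped.

**Keywords and phrases:** Bayes oracle, Benjamini–Hochberg procedure, false discovery rate, sparsity, step-down procedure.

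## 1. Introduction

When many hypotheses are tested and few are false, a rule designed to control the False Discovery Rate (FDR) can also be nearly optimal by other criteria. For the Benjamini–Hochberg procedure (BH, [2]) this was shown for minimax estimation in [1]. Asymptotic Bayes optimality under sparsity (ABOS) was introduced in [3] and proved there for BH in normal scale mixtures. In [12] it was extended, with rates, to other location and scale models.

Frommlet and Bogdan [5], following the preprint [6], considered a fixed and fairly general distribution of effect sizes, with a sample size $n$ that grows with the number of tests $m$. Their main result, Theorem 3.2 of [5], gives conditions under which both BH and the corresponding step-down procedure (SD) are ABOS. For instance, if the proportion of signals is $p=m^{-\beta}$ and $n$ is at least logarithmic and at most polynomial in $m$, then the FDR level $\alpha\propto n^{-1/2}$ works for every $\beta\in(0,1]$.

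The proof in [5] has several stages. The critical values and the risk of the Bayes oracle are derived with the methods of [11]. The optimal fixed threshold rules are then characterized. The threshold controlling the Bayesian FDR is expanded, and its optimality is transferred to the Genovese–Wasserman threshold [7]. SD is compared with that threshold in the denser case, through a boundary crossing formula for the empirical process, and with the Bonferroni rule in the extremely sparse case. For the type I error the reader is referred to [3].

Two other approaches are close to ours. The argument of [12] is a more concise version of [3], but it still uses the Bayesian FDR and Bonferroni thresholds, and it does not treat SD. Ghosh and Chakrabarti [8] avoid approximating the random threshold in their analysis of the Gavrilov–Benjamini–Sarkar step-down rule; see [9] for an extension to dependent statistics. They assume normal effects and use separate arguments for bounded and diverging $mp$. The optimality results of [8] and [12] require the power of the oracle to stay away from one. The theorem of [5] also allows the power to tend to one, and then errors must be controlled on a smaller scale.

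Our proof of the full theorem rests on three observations.

1. The acceptance region of the oracle is an interval. A short interval costs too many type I errors, so the oracle cannot do better than the type II error of a known long one.
2. BH makes $O(\alpha(1+mp))$ false rejections on average, by a short recursion.
3. With high probability SD rejects all p-values that are below $\alpha p$ by a logarithmic factor, by a binomial tail bound and a geometric series.

We keep two ideas from [5]: bounding the type I error only for BH and the type II error only for SD, and lowering the comparison threshold by a logarithmic factor. That the type II error is insensitive to such a change was observed in Remark 3.1 of [3]. The second observation is known, and the recursion is due to Heesen and Janssen [10]. Our contribution is to show that the first and third observations replace all the threshold calculations as well as the division into sparsity regimes. No result of the cited papers is used without proof.

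Section 2 introduces the model and bounds the risk of the oracle. Section 3 states the theorem and derives it from four lemmas, whose proofs make up the Appendix. Section 4 contains a brief discussion.

## 2. Fixed threshold rules and the Bayes oracle

### 2.1. Statistical model

The effects $\mu_1,\dots,\mu_m$ are independent with distribution $(1-p)d_0+p\nu$. Here $p\in(0,1)$, $d_0$ is the unit mass at zero, and $\nu$ is a fixed probability measure with $\nu(\{0\})=0$. Each hypothesis $H_{0i}:\mu_i=0$ is tested using the mean $\bar X_i$ of $n$ observations from $\mathcal N(\mu_i,\sigma^2)$, with $\sigma$ fixed and known. The test statistics and p-values are
$$
Z_i=\frac{\sqrt n\,\bar X_i}{\sigma}=\frac{\sqrt n\,\mu_i}{\sigma}+\xi_i,\qquad P_i=2(1-\Phi(|Z_i|)),
$$
where the $\xi_i$ are standard normal, independent of each other and of the effects.

For $u\in(0,1)$ put $c(u)=\Phi^{-1}(1-u/2)$. The fixed threshold rule which rejects when $P_i\le u$, that is when $|Z_i|\ge c(u)$, has type I error $u$ and type II error
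$$
t_2(u)=\mathbb P(P_1>u\mid\mu_1\ne0).
$$
The likelihood ratio of the alternative to the null at $Z_i=z$ is
$$
\Lambda(z)=\int\exp\Big(\frac{\sqrt n\,\mu}{\sigma}z-\frac{n\mu^2}{2\sigma^2}\Big)\,d\nu(\mu).
$$
It is at most $e^{z^2/2}$ and, being a mixture of exponentials, it is convex.

### 2.2. Asymptotic framework and the risk of the Bayes oracle

Each false rejection costs $\delta_0>0$ and each missed signal costs $\delta_A>0$. We write $\delta=\delta_0/\delta_A$. The risk $R$ of a rule is its expected total cost. Since the pairs $(\mu_i,Z_i)$ are independent, the smallest risk $R_{opt}$ is attained by the Bayes oracle, which accepts $H_{0i}$ when $p\delta_A\Lambda(Z_i)<(1-p)\delta_0$. By convexity of $\Lambda$, its acceptance region is an interval, possibly empty or unbounded (compare [11]).

The quantities $n,p,\delta_0,\delta_A$ and the FDR level $\alpha$ may depend on $m$. All limits are taken as $m\to\infty$, and $a\sim b$ means $a/b\to1$.

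**Definition.** A rule is ABOS if $R\sim R_{opt}$.

We work under the two assumptions of [5].

**Assumption (A):** $p\to0$ and $-2\log p/n\to C\in[0,\infty)$. The loss ratio $\delta$ is bounded above and satisfies $\log\delta=o(\log p)$.

**Assumption (B):** With $T=\sigma\sqrt C$, the measure $\nu$ has a positive bounded density $\rho$ on some neighborhoods of $T$ and $-T$. If $C=0$, the one-sided limits $\rho(0^-)$ and $\rho(0^+)$ exist in $(0,\infty)$.

Let $v=n\delta^2/p^2$ and $L=\log v$. Assumption (A) gives $n\to\infty$ and $L=\log n+(2+o(1))\log(1/p)$. Hence
$$
L\ge\log n\ \text{ for large }m,\qquad L\to\infty,\qquad L/n\to C. \tag{2.1}
$$
All errors will be measured against
$$
w=\kappa\sqrt{L/n},\qquad
\kappa=\begin{cases}\nu(-T,T)/\sqrt C,& C>0,\\ \sigma\,(\rho(0^-)+\rho(0^+)),& C=0.\end{cases}
$$
By Assumption (B) we have $0<\kappa<\infty$ and $w\to\nu(-T,T)<1$. The limit is zero when $C=0$.

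The first lemma says that only the logarithmic order of a threshold matters for its type II error.

**Lemma 2.1.** *Under Assumptions (A) and (B), if $u=u_m\in(0,1)$ satisfies $-2\log u\sim L$, then $t_2(u)\sim w$.*

**Lemma 2.2.** *Under Assumptions (A) and (B), $R_{opt}\ge(1+o(1))\,mp\delta_A w$.*

Both lemmas are proved in Appendix A.

## 3. ABOS of FDR controlling procedures

The condition of [5] on the level $\alpha\in(0,1)$ is as follows.

**Condition (Op):** $\alpha\to\alpha_\infty<1$, $(\log\alpha)/n\to0$, and
$$
\alpha p=v^{1/(2(z_m-1))},\quad\text{where } z_m\to0\ \text{ and }\ z_mL+\log L\to\infty. \tag{3.1}
$$

We need only three of its consequences:
$$
\limsup\alpha<1,\qquad -2\log(\alpha p)\sim L,\qquad \alpha\delta=o\big(\sqrt{L/n}\big). \tag{3.2}
$$
The first is immediate, and the second holds because $-2\log(\alpha p)=L/(1-z_m)$. For the third, use $n\alpha^2\delta^2=v(\alpha p)^2$ to obtain, once $z_m<1$,
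$$
\log\frac{L}{n\alpha^2\delta^2}=\log L+\frac{z_m}{1-z_m}L\ \ge\ \log L+z_mL\ \to\ \infty.
$$

### 3.1. The step-up and step-down procedures

Order the p-values as $P_{[1]}\le\dots\le P_{[m]}$, set $P_{[0]}=0$ and $P_{[m+1]}=\infty$, and define
$$
k_F=\max\{k:P_{[k]}\le\alpha k/m\},\qquad k_G=\min\{k:P_{[k]}>\alpha k/m\}.
$$
BH rejects $H_{0i}$ when $P_i\le P_{[k_F]}$, and SD rejects it when $P_i<P_{[k_G]}$. Since $k_G-1\le k_F$, every rejection of SD is a rejection of BH.

The next two bounds hold for every $m\ge2$, every $\alpha\in(0,1)$ and every $\nu$, without asymptotic assumptions. They are proved in Appendix B.

**Lemma 3.1.** *The number $V$ of false rejections of BH satisfies*
$$
\mathbb EV\le\frac{\alpha(1+mp)}{(1-\alpha)^2}.
$$

**Lemma 3.2.** *For every $u\in(0,1)$,*
$$
\mathbb P(\text{SD accepts }H_{01}\mid\mu_1\ne0)\le t_2(u)+4\exp\Big(-\frac{\alpha p\,(1-t_2(u))}{4u}\Big).
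$$

**Remark 3.1.** Bounds like Lemma 3.1 appear in Section 7.1 of [3] and in Theorem 3.2 of [12]. An exact formula for the case where all signals have p-value zero is due to Finner and Roters [4], and [10] derives it from a recursion. We use that recursion as an inequality, directly in the mixture model. Lemma 3.2 uses tail bounds for exceedance counts, a standard tool for FDR thresholds (see [1]). It also uses the monotonicity of $(1-t_2(u))/u$, which is Lemma E.2 of [5]. We obtain this from a monotone likelihood ratio, in the spirit of [12].

### 3.2. The optimality theorem

**Theorem 3.1.** *Suppose that Assumptions (A) and (B) hold and that $\liminf mp>0$. Let $\alpha$ satisfy Condition (Op), or just (3.2). Then BH and SD are ABOS. So is every rule whose set of rejections contains that of SD and is contained in that of BH.*

*Proof.* Such a rule makes no more false rejections than BH and misses no more signals than SD. Take
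$$
u=\alpha p/L^2,
$$
which lies in $(0,1)$ for large $m$. By Lemmas 3.1 and 3.2 and the symmetry between the $m$ tests,
$$
\frac{R}{mp\delta_A}\le\frac{\alpha\delta}{(1-\alpha)^2}\Big(1+\frac1{mp}\Big)+t_2(u)+4\exp\Big(-\frac{1-t_2(u)}{4}L^2\Big). \tag{3.3}
$$

The first term is $O(\alpha\delta)=o(w)$, by (3.2) and $\liminf mp>0$.

For the second term, $-2\log u=-2\log(\alpha p)+4\log L\sim L$. Lemma 2.1 therefore gives $t_2(u)\sim w$.

In particular $1-t_2(u)$ has a positive limit. By (2.1), the third term is then eventually at most $4e^{-L}\le4/n=o(w)$.

Thus $R\le(1+o(1))\,mp\delta_Aw$, and Lemma 2.2 yields $R\le(1+o(1))R_{opt}$. Since $R\ge R_{opt}$, the rule is ABOS. $\square$

**Remark 3.2.** Theorem 3.2 of [5] assumes (A), (B), (Op) and $mp\to s\in(0,\infty]$. In the denser case, where $p>(\log m)^{\gamma_1}/m$ for some $\gamma_1>1$, it also requires
$$
n\le m^{\gamma_2}\ \text{ for some }\gamma_2>0,\qquad \frac{\log\log m}{\log(p\alpha)}\to0. \tag{3.4}
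$$
Theorem 3.1 contains that result and needs neither part of (3.4). For example, with $\delta=1$ and $\alpha=n^{-1/2}$, it covers $p=m^{-1/2}$, $n=2^m$, where the first part fails. It also covers $p=1/\log m$, $n=\lceil\log m\rceil$, where the second part fails.

**Corollary 3.1.** *Suppose that Assumptions (A) and (B) hold and that $\liminf mp>0$. Then BH and SD are ABOS in each of the following cases:*

*a) $\alpha\propto n^{-1/2}$;*

*b) $C>0$, $\limsup\alpha<1$, $\log\alpha=o(\log p)$ and $\alpha\delta\to0$.*

*Proof.* We check (3.2). In case a), $\alpha\to0$, $-2\log(\alpha p)=\log n-2\log p+O(1)\sim L$, and $\alpha\delta=O(n^{-1/2})$. In case b), $\log n=o(\log p)$, so $L\sim-2\log p\sim-2\log(\alpha p)$, while $\sqrt{L/n}$ has a positive limit. $\square$

## 4. Discussion

The proof is short because the comparison threshold is used only for the type II error, while Lemma 3.1 controls the type I error directly. By Lemma 2.1 the threshold then has to be correct only on the logarithmic scale. It can be written down explicitly, with enough margin for a crude tail bound to suffice.

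The growth conditions (3.4) disappear for a related reason. In [5] an early stop of SD is charged with $m$ missed signals, and its probability is made smaller than any negative power of $m$ by lowering the level by a power of $\log m$. Lemma 3.2 conditions on a single signal, so the probability of an early stop only has to be $o(w)$. The factor $L^2$ achieves this, and it is negligible on the logarithmic scale however $m$ relates to $n$ and $p$.

We have not reproved the other results of [5], such as the characterization of all optimal fixed threshold rules, since Theorem 3.1 does not need them. Independence and a known variance are used throughout, as they are in the original theorem.

## Appendix A: Proofs of Lemmas 2.1 and 2.2

*Proof of Lemma 2.1.* Write $c=c(u)$ and $h=\sigma/\sqrt n$. Since $-2\log(1-\Phi(x))\sim x^2$ as $x\to\infty$, we have $c\sim\sqrt L$. Thus $c\to\infty$ and $hc\sim\sigma\sqrt{L/n}\to T$. Conditioning on the noise $\xi=\xi_1$ gives
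$$
t_2(u)=\mathbb E\,\nu(I),\qquad I=\big(-h(c+\xi),\ h(c-\xi)\big).
$$
For fixed $\xi$, the endpoints of $I$ are $\pm hc\,(1+o(1))$.

If $C>0$, they converge to $\pm T$, which are not atoms of $\nu$. Bounded convergence gives $t_2(u)\to\nu(-T,T)=\lim w>0$.

If $C=0$, then $\nu(I)/(hc)\to\rho(0^-)+\rho(0^+)$ for fixed $\xi$. As $\nu$ is a probability measure with a bounded density near zero, there is a constant $M$ with $\nu([-x,x])\le Mx$ for all $x>0$. Hence $\nu(I)/(hc)\le M(1+|\xi|)$ once $c\ge1$. Dominated convergence gives $t_2(u)\sim hc\,(\rho(0^-)+\rho(0^+))\sim w$. $\square$

*Proof of Lemma 2.2.* Let $u=L/\sqrt v$, which lies in $(0,1)$ for large $m$, and let $c=c(u)$. Then $-2\log u=L-2\log L\sim L$. If the acceptance interval of the oracle contains $(-c,c)$, its type II errors and Lemma 2.1 give
$$
R_{opt}\ge mp\delta_A\,t_2(u)=(1+o(1))\,mp\delta_Aw.
$$
Otherwise the oracle rejects on all of $(-\infty,-c]$ or on all of $[c,\infty)$. Each of these half-lines has null probability $u/2$, so
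$$
R_{opt}\ge m(1-p)\delta_0\,\frac u2=mp\delta_A\,\frac{(1-p)L}{2\sqrt n}.
$$
This exceeds $mp\delta_Aw$ for large $m$, because $w=\kappa\sqrt{L/n}$ and $L\to\infty$. $\square$

## Appendix B: Proofs of Lemmas 3.1 and 3.2

*Proof of Lemma 3.1.* For $0\le j\le m$, let $K_j$ be the value of $k_F$ after $P_1,\dots,P_j$ have been replaced by zeros, and put
$$
V_j=\#\{i>j:\ \mu_i=0,\ P_i\le\alpha K_j/m\}.
$$
Then $V\le V_0$ and $V_m=0$. At least $K_j$ of the modified p-values are at most $\alpha K_j/m$. Each of them is an inserted zero, belongs to a signal, or is counted in $V_j$. Therefore
$$
\mathbb EK_j\le j+mp+\mathbb EV_j.
$$

Let $j<m$. Lowering a p-value cannot decrease $k_F$, so $K_j\le K_{j+1}$. Moreover, $K_{j+1}$ is independent of $(\mu_{j+1},P_{j+1})$, and null p-values are uniform. By the symmetry between the indices $i>j$,
$$
\begin{aligned}
\mathbb EV_j&\le(m-j)\,\mathbb P\big(\mu_{j+1}=0,\ P_{j+1}\le\alpha K_{j+1}/m\big)\\
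&\le\alpha\,\mathbb EK_{j+1}\le\alpha\,(j+1+mp+\mathbb EV_{j+1}).
\end{aligned}
$$
Iterating from $j=0$ gives
$$
\mathbb EV\le\sum_{j=1}^m\alpha^j(j+mp)\le(1+mp)\sum_{j\ge1}j\alpha^j=\frac{\alpha(1+mp)}{(1-\alpha)^2}.\qquad\square
$$

*Proof of Lemma 3.2.* Let $G=1-t_2$ be the distribution function of a p-value under the alternative. The function $\ell(z)=(\Lambda(z)+\Lambda(-z))/2$ is even and convex, hence nondecreasing on $[0,\infty)$. With $\xi$ standard normal, it follows that
$$
G(s)/s=\mathbb E\big[\ell(|\xi|)\ \big|\ |\xi|\ge c(s)\big]\quad\text{is nonincreasing in }s. \tag{B.1}
$$

For $1\le k\le m$ let $N_k=\#\{i\ge2:P_i\le\alpha k/m\}$. These counts are binomial and independent of $\mu_1$. Suppose that SD accepts $H_{01}$ although $P_1\le u$. Then $k=k_G$ satisfies
$$
\alpha k/m<P_{[k]}\le P_1\le u,
$$
and the first of these inequalities implies $N_k<k$. Consequently
$$
\mathbb P(\text{SD accepts }H_{01}\mid\mu_1\ne0)\le t_2(u)+\sum_{k:\ \alpha k/m\le u}\mathbb P(N_k<k). \tag{B.2}
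$$

Put $\lambda=\alpha pG(u)/(4u)$. For each $k$ in the sum, (B.1) and $m\ge2$ give
$$
\mathbb EN_k\ge(m-1)p\,G(\alpha k/m)\ge(m-1)p\,\frac{\alpha k}{m}\,\frac{G(u)}u\ge2\lambda k.
$$
A binomial variable $N$ with parameters $r$ and $q$ satisfies $\mathbb E2^{-N}=(1-q/2)^r\le e^{-\mathbb EN/2}$. By Markov's inequality,
$$
\mathbb P(N_k<k)\le2^k\,\mathbb E2^{-N_k}\le(2e^{-\lambda})^k.
$$
If $2e^{-\lambda}\le1/2$, the sum in (B.2) is at most $4e^{-\lambda}$, as claimed. Otherwise $4e^{-\lambda}>1$ and the claim is trivial. $\square$

## References

[1] ABRAMOVICH, F., BENJAMINI, Y., DONOHO, D. L. and JOHNSTONE, I. M. (2006). Adapting to unknown sparsity by controlling the false discovery rate. *Ann. Statist.* **34**, 584–653.

[2] BENJAMINI, Y. and HOCHBERG, Y. (1995). Controlling the false discovery rate: a practical and powerful approach to multiple testing. *J. Roy. Statist. Soc. Ser. B* **57**, 289–300.

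[3] BOGDAN, M., CHAKRABARTI, A., FROMMLET, F. and GHOSH, J. K. (2011). Asymptotic Bayes-optimality under sparsity of some multiple testing procedures. *Ann. Statist.* **39**, 1551–1579.

[4] FINNER, H. and ROTERS, M. (2001). On the false discovery rate and expected type I errors. *Biometrical Journal* **43**, 985–1005.

[5] FROMMLET, F. and BOGDAN, M. (2013). Some optimality properties of FDR controlling rules under sparsity. *Electron. J. Stat.* **7**, 1328–1368.

[6] FROMMLET, F., CHAKRABARTI, A., MURAWSKA, M. and BOGDAN, M. (2010). Asymptotic Bayes optimality under sparsity for generally distributed effect sizes under the alternative. *arXiv:1005.4753*.

[7] GENOVESE, C. and WASSERMAN, L. (2002). Operating characteristics and extensions of the false discovery rate procedure. *J. R. Stat. Soc. Ser. B* **64**, 499–517.

[8] GHOSH, P. and CHAKRABARTI, A. (2026). Asymptotic Bayes optimality under sparsity of the Gavrilov–Benjamini–Sarkar step-down testing procedure. *arXiv:2607.03719*.

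[9] GHOSH, P. and CHAKRABARTI, A. (2026). Asymptotic Bayes optimality of sparse multiple testing procedures under one-factor dependence. *arXiv:2611.13928*.

[10] HEESEN, P. and JANSSEN, A. (2015). Inequalities for the false discovery rate (FDR) under dependence. *Electron. J. Stat.* **9**, 679–716. The recursion is (7.11) in *arXiv:1410.8290*.

[11] JOHNSON, B. R. and TRUAX, D. R. (1974). Asymptotic behavior of Bayes tests and Bayes risk. *Ann. Statist.* **2**, 278–294.

[12] NEUVIAL, P. and ROQUAIN, E. (2012). On false discovery rate thresholding for classification under sparsity. *Ann. Statist.* **40**, 2572–2600.
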